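# Low-SNR Capacity of Gaussian Channels with Deletions and Repetitions: A Universal Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-input repetition channels followed by unit-variance Gaussian noise, under an average power constraint $P$. The repetition distribution has mean $\mu$, variance $\sigma^2>0$, a finite fourth moment, and span one. This class contains the deletion, binomial-repetition, and Poisson-repetition channels. We prove that, as $P\to0$, the capacity is
$$\mu\Big[\tfrac P2-(\kappa+o(1))\,(\sigma^2/\mu)^{1/4}P^{5/4}\Big]$$
nats per input symbol. The constant $\kappa$ does not depend on the repetition distribution. We characterize it by a variational formula and show that $0.459<\kappa<0.919$. The converse allows arbitrarily large peaks, and it implies that the wideband slope is zero. We also show that zero-mean stationary Gaussian inputs cannot attain the second-order term. For the deletion channel, channel composition makes the expansion uniform in the deletion probability.

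**Index Terms.** Repetition channels, synchronization errors, Gaussian channels, low-SNR capacity, wideband slope.

## I. Introduction

A receiver whose clock is not locked to that of the transmitter misses some symbols and reads others more than once. Repetition channels model this effect by replacing each input symbol with a random number of copies, possibly zero. The best-known example is the deletion channel, which keeps each symbol with probability $1-d$. For finite alphabets, Dobrushin [1] expressed the capacity of such channels as a limit of normalized mutual informations. This limit can rarely be evaluated, particularly when the received symbols are also noisy.

Bounds for channels with both impairments go back to Gallager [2] and were developed in [3], [4]. Rahmati and Duman [5] related the capacity of a noisy synchronization channel to that of its noiseless counterpart, including the case of binary inputs in Gaussian noise. Kazemi and Duman [6] found the leading terms of the capacity when deletions and substitutions are both rare.

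Recent preprints have tightened the bounds for the noiseless deletion channel [7], [8]. Aghajan and Duman [9] developed the construction of Mitzenmacher and Drinea [10] into a composition principle for repetition channels. They showed that the normalized capacities of the noiseless deletion and Poisson-repetition channels have the same high-deletion limit. They also improved the lower bounds of [5] for substitution noise.

The noisy-channel bounds in [5], [9] subtract a noise penalty from a noiseless rate, so they are ineffective when the noise is strong. At $d=0.95$, for example, the bound tabulated in [9] is positive only for crossover probabilities below $0.026$. They therefore do not tell us what synchronization costs at low signal-to-noise ratio (SNR).

The closest result in that regime is due to Huang, Niesen, and Gupta [11]. For a finite-variance repetition channel followed by unit-variance Gaussian noise, they proved that the capacity per unit energy is $\mu/2$ nats, where $\mu$ is the mean number of copies. This identifies the first-order term $\mu P/2$. It does not determine how much extra energy a small positive rate requires, which depends on the second-order term [12]. To our knowledge, even the order of that term was unknown.

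We highlight two results. First, for repetition distributions with variance $\sigma^2>0$, a finite fourth moment, and span one, we prove that
$$C=\mu\Big[\frac P2-(\kappa+o(1))\Big(\frac{\sigma^2}{\mu}\Big)^{1/4}P^{5/4}\Big]\qquad(P\to0),$$
where $\kappa$ is a universal constant. Thus, the penalty $P^2/4$ of the synchronized channel is replaced by one of order $P^{5/4}$.

Second, we prove that
$$\kappa_G/2\le\kappa<\kappa_G,\qquad \kappa_G=\sqrt{3\pi}\,5^{-3/4}=0.9181\ldots,$$
and that zero-mean stationary Gaussian inputs cannot attain a constant below $\kappa_G$. We do not obtain a closed form for $\kappa$.

The main difficulty is that an average power constraint allows the transmitter to concentrate its energy in bursts of any duration. We handle all durations together with a stopping-time argument of Calderón–Zygmund type. The proof also uses three familiar devices: the pure-noise reference distribution [12], revealing block boundaries to the receiver [13], and two-point tests between shifted signals [14].

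Section II states the results for general repetition channels, and Section III treats deletion channels. Sections IV and V contain the respective proofs. Section VI concludes the paper.

## II. Repetition Channels Concatenated with Gaussian Channels

Our starting point is an exact decomposition of the capacity loss into two terms. One penalizes signals that vary slowly, and the other penalizes signals that vary quickly. We first fix the model. All logarithms are natural.

**Definition 1 (Gaussian $Q$-Repetition Channel).** Let $Q$ be a distribution on the nonnegative integers with mean $0<\mu<\infty$. On input $X\in\mathbb R^n$, the channel draws i.i.d. $N_1,\dots,N_n\sim Q$ and forms
$$Y=X_1^{N_1}\cdots X_n^{N_n},$$
where $x^N$ denotes $N$ copies of $x$. Let $M$ be the length of $Y$. The output is $U=Y+Z$, where $Z$ consists of $M$ independent standard Gaussian variables.

We write $C(Q,P)$ for the supremum of the rates achievable with vanishing error probability by codes, of all large blocklengths $n$, whose codewords satisfy $\|x\|^2\le nP$. The loss per received symbol is
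$$\Delta(Q,P)=\frac P2-\frac{C(Q,P)}{\mu}.$$

**Convention 1.** We call $Q$ *regular* if it has variance $\sigma^2>0$, a finite fourth moment, and span one. The last condition means that the differences of its support points have greatest common divisor one. We put $v=\sigma^2/\mu$.

For $0<d<1$, $0<p<1$, and $\lambda>0$, the distributions $\operatorname{Del}(d)=\operatorname{Ber}(1-d)$, $\operatorname{Bin}(m,p)$, and $\operatorname{Pois}(\lambda)$ are regular. Their values of $v$ are $d$, $1-p$, and $1$.

### A. Two Sources of Loss

For an input with $\mathbb E\|X\|^2<\infty$, define
$$\mathcal L(X)=\frac\mu2\,\mathbb E\|X\|^2-I(X;U).$$

**Lemma 1.** The following statements hold.

(a) We have $\mathcal L=\mathcal L_1+\mathcal L_2$, where
$$\mathcal L_1=D(P_{U|M}\,\|\,P_{Z|M}\mid P_M),\qquad \mathcal L_2=I(Y;U\mid X,M).$$

(b) The function $\mathcal L$ is convex in the law of $X$. If $X$ is cut into consecutive segments $X^{(i)}$, then $\mathcal L(X)\ge\sum_i\mathcal L(X^{(i)})$.

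(c) If $\mathbb E\|X\|^2\le nP$, then $nC(Q,P)\ge I(X;U)-H(M)$. If $\mathbb E\|X\|^2\ge nP$, then $n\mu\Delta(Q,P)\le\mathcal L(X)+H(M)$. In both cases, $H(M)=O(\ln n)$.

The term $\mathcal L_1$ measures how far the output is from pure noise. The term $\mathcal L_2$ is the information that the output carries about the clock when the input is known.

Heuristically, a smooth input with correlation time $L$ incurs losses of order $P^2L$ and $\sqrt{vP}/L$ per received symbol. Balancing them suggests a total loss of order $v^{1/4}P^{5/4}$.

### B. The Second-Order Term

The constant is determined by an optimization over random, time-varying power spectra. Let $B$ be a standard Brownian motion. For a nonnegative function $J$ on $[0,t]$, put
$$\Psi(J)=-\ln\mathbb E_B\exp\Big(-\frac12\int_0^tJ(s)B_s^2\,ds\Big).$$

**Definition 2 (Spectral Design).** Let $T$ and $\Omega$ be positive integers, and let $h$ be a negative integer power of two. Divide $[0,T)\times[0,\Omega)$ into $h\times h$ cells. A *design* is a random nonnegative function $\Theta(s,\omega)$ that is constant on each cell and has finite second moments. Define
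$$a_c=\frac1\pi\iint_c\Theta,\qquad \rho=\frac1T\,\mathbb E\sum_ca_c,\qquad J(s)=\frac1\pi\int_0^\Omega\omega^2\,\Theta(s,\omega)\,d\omega .$$
Let $\varsigma^2=2h^2/\pi$, and let $G$ be an independent standard Gaussian vector indexed by the cells. The two costs of the design are
$$\mathcal D=D(P_{a+\varsigma G}\,\|\,P_{\varsigma G}),\qquad \mathcal T=\limsup_{R\to\infty}\frac1R\,\mathbb E\,\Psi(J^{[R]}),$$
where $J^{[R]}$ is the concatenation of $R$ independent copies of $J$. Finally, let
$$\kappa=\inf\frac{\mathcal D+\mathcal T}{T\rho^{5/4}},\tag{1}$$
where the infimum is over all $T,\Omega,h$ and all designs with $\rho>0$.

The distribution $Q$ does not appear in (1).

**Theorem 1 (Universal Second-Order Term).** For every regular $Q$,
$$\lim_{P\to0}\frac{\Delta(Q,P)}{v^{1/4}P^{5/4}}=\kappa.$$

### C. The Constant and the Suboptimality of Gaussian Inputs

The best deterministic, time-invariant spectrum is a parabola, and its cost is $\kappa_G=\sqrt{3\pi}\,5^{-3/4}$. The next theorem shows that this value is within a factor of two of the optimum, but is not optimal.

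**Theorem 2 (Bounds on the Constant).** We have $\kappa_G/2\le\kappa<\kappa_G$.

**Theorem 3 (Stationary Gaussian Inputs).** Let $Q$ be regular. For each $P$, take any zero-mean stationary Gaussian input process with variance at most $P$, and let $I_P=\lim_n I(X^n;U)/n$. Then
$$\liminf_{P\to0}\frac{P/2-I_P/\mu}{v^{1/4}P^{5/4}}\ge\kappa_G.$$

The improvement over Gaussian inputs comes from a slow random modulation of the power. A modulation of depth $\theta$ lowers $\mathcal T$ by at least a constant times $\theta^2$, and raises $\mathcal D$ by only $O(\theta^4)$.

Substituting Theorems 1 and 2 into the energy per nat gives the tradeoff between rate and energy.

**Corollary 1 (Zero Wideband Slope).** Let $Q$ be regular. Let $r=C(Q,P)/\mu$ be the rate per received symbol, and let $x=P/(2r)-1$ be the relative excess of the energy per nat over its minimum. As $P\to0$,
$$r\sim\frac{x^4}{32\,\kappa^4v}.$$

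Without synchronization errors, the corresponding relation is $r\sim x$.

## III. Deletion Channels Concatenated with Gaussian Channels

Theorem 1 fixes $Q$ before letting $P\to0$, so it does not directly cover the limit $d\to1$. For this purpose, we adapt the repetition-before-the-channel construction of [10] and [9, Lemma 1] to a power constraint.

**Lemma 2.** Let $A$ be a nonnegative integer-valued random variable with $0<\mathbb EA<\infty$. Let $Q'$ be the law of a sum of $A$ independent $Q$-distributed variables, drawn independently of $A$. Then $\Delta(Q,P)\le\Delta(Q',P)$.

**Corollary 2 (Uniform Expansion).** As $P\to0$,
$$\frac{C(\operatorname{Del}(d),P)}{1-d}=\frac P2-\kappa\,d^{1/4}P^{5/4}+o(P^{5/4}),$$
uniformly in $d\in[0,1)$.

Consequently, for every fixed $\lambda>0$, the Poisson bound $C(\operatorname{Pois}(\lambda),P)/\lambda$ agrees with the high-deletion limit through the second-order term.

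## IV. Proofs of the Repetition Channel Results

### A. Proof of the Loss Decomposition

*Proof of Lemma 1.* The length $M$ is independent of $X$, and $X\to Y\to U$ is a Markov chain. Hence,
$$I(X;U)=I(Y;U\mid M)-\mathcal L_2=\tfrac12\mathbb E\|Y\|^2-\mathcal L_1-\mathcal L_2 .$$
Since $\mathbb E\|Y\|^2=\mu\mathbb E\|X\|^2$, this proves (a).

Convexity follows from the concavity of mutual information. Revealing the segment boundaries produces a product channel, so $I(X;U)\le\sum_iI(X^{(i)};U^{(i)})$. This proves (b).

For (c), first suppose that $\mathbb E\|X\|^2<nP$, and write $I=I(X;U)$. Draw random codewords consisting of $m$ independent copies of $X$. All but a vanishing fraction satisfy the power constraint.

The decoder tries each of the at most $e^{m(H(M)+\varepsilon)}$ typical lists of block lengths. It accepts a codeword if, for some list, the information density with the parsed output exceeds $m(I-\varepsilon)$. The transmitted codeword is accepted with probability tending to one. For each list, an independent codeword is accepted with probability at most $e^{-m(I-\varepsilon)}$. Thus, all rates below $(I-H(M))/n$ are achievable. Other blocklengths are handled by appending zeros, whose output is ignored.

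Now replace $X$ by the zero word with probability $1-\alpha$. This multiplies the energy by $\alpha$ and leaves mutual information at least $\alpha I$. Letting $\alpha$ increase to $\min\{1,nP/\mathbb E\|X\|^2\}$ gives both inequalities in (c). Finally, $H(M)\le1+\ln(1+n\mu)$. ∎

### B. Structure of Inputs with Small Loss

For the rest of this section, $Q$ is regular. We take $k$ input symbols as the unit of time and put
$$\delta=\Big(\frac v{\mu k}\Big)^{1/5},\qquad P_k=\frac{\delta^4}v .$$
Then
$$\mu kP_k=\frac1\delta,\qquad v^{1/4}P_k^{5/4}=\frac1{\mu k},\qquad \sigma\sqrt k=\mu k\,\delta^{5/2}.\tag{2}$$

We let $k\to\infty$ through integers that have a divisor $2^{\bar j}$ with $k^{0.34}\le k2^{-\bar j}\le k^{0.36}$. Every large real number $x$ is within a factor $1+o(1)$ of such an integer: round $x$ up to a multiple of $2^{\lfloor0.65\log_2x\rfloor}$.

The first lemma charges the input for output segments that change under a small shift. For $z\in\mathbb R^K$, define
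$$r_w(z)=\max_{1\le u\le w}\ \sum_{t=1}^{K-u}(z_{t+u}-z_t)^2 .$$

**Lemma 3.** Cut $X$ into segments of $b$ symbols, with repeated versions $Y^{(1)},Y^{(2)},\dots$. If $b$ is large enough, depending only on $Q$, and $w=\lfloor\sigma\sqrt b\rfloor$, then
$$\sum_i\mathbb E\min\{1,r_w(Y^{(i)})\}\le80\,\big(\mathcal L(X)+H(M)\big)+1 .$$

*Proof.* Let $N^{(i)}$ be the repetition counts in segment $i$. Let $K_i$ be their sum, with probability mass function $p$. By the local limit theorem [15] and Scheffé's lemma, $p$ is within $o(1)$ in $\ell^1$ of the discretized Gaussian law with the same mean and variance. Two Gaussian densities with equal variances and means one standard deviation apart have overlap $0.617\ldots$. Hence, for large $b$,
$$\sum_s\min\{p(s),p(s+u)\}\ge\tfrac12,\qquad 1\le u\le w.$$

Let $\mathcal F_i$ consist of $X$, the counts of all segments before $i$, and the counts of all segments whose parity differs from that of $i$. The chain rule gives
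$$I(Y;U\mid X)=I(N^n;U\mid X)\ge\sum_{i\text{ odd}}I(N^{(i)};U\mid\mathcal F_i)\ge\sum_{i\text{ odd}}I(K_i;U\mid\mathcal F_i).$$
The same bound holds for even $i$.

Condition on $\mathcal F_i$. This fixes $z=Y^{(i+1)}$ and the position at which $Y^{(i)}$ starts, while $K_i$ still has law $p$. Let $P_s$ be the law of $U$ given $K_i=s$, let $\bar P=\sum_sp(s)P_s$, and let $u$ attain the maximum in $r_w(z)$.

On one fixed set of output positions, $U$ is a noisy version of $(z_{u+1},\dots,z_K)$ under $P_s$, and of $(z_1,\dots,z_{K-u})$ under $P_{s+u}$. Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Data processing gives
$$\mathsf H^2(P_s,P_{s+u})\ge2\big(1-e^{-r_w(z)/8}\big).$$
Using $D\ge\mathsf H^2$ and the triangle inequality, we obtain
$$\sum_sp(s)D(P_s\|\bar P)\ge\frac14\sum_s\min\{p(s),p(s+u)\}\,\mathsf H^2(P_s,P_{s+u})\ge\frac{\min\{1,r_w(z)\}}{40}.$$

Add the bounds for the two parities, and use $I(Y;U\mid X)=H(M)+\mathcal L_2$. The first segment contributes at most one. ∎

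The second lemma charges the input for output energy that lies in few dimensions.

**Lemma 4.** Let $\Pi$ be an orthogonal projection on $\mathbb R^M$ that depends only on $M$, and let $m$ be its rank. For $0<\theta\le1/4$ and $t\ge0$,
$$\mathcal L(X)\ge\mathbb E\big(\theta\|\Pi Y\|^2-2m\theta^2-t\big)_+-e^{-t}.$$

*Proof.* Put $\phi(u)=\big(\theta(\|\Pi u\|^2-m)-2m\theta^2-t\big)_+$. The bound $\mathbb Ee^{\theta(\chi_m^2-m)}\le e^{2m\theta^2}$ gives $\mathbb Ee^{\phi(Z)}\le1+e^{-t}$. The Donsker–Varadhan inequality therefore yields $\mathcal L_1\ge\mathbb E\phi(U)-e^{-t}$. Now apply Jensen's inequality conditionally on $Y$. ∎

Applying these lemmas at every dyadic scale shows that an input with small loss cannot place much energy in bursts or at high frequencies.

**Lemma 5.** Fix an integer $j_0\ge110$, and put $c_0=2^{-j_0/2}/(8j_0)$. For all large $k$, every multiple $n$ of $k$, and every input $X\in\mathbb R^n$ of finite mean energy, there is a random sequence $Y^\circ$ of length $M$ with the following properties.

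(a) On the output of each consecutive group of $k$ input symbols, $Y^\circ$ has energy at most $2^{j_0}/\delta$. Within that output, it is constant on each of some disjoint intervals of length at least $c_0\mu k\delta^2$, and zero elsewhere.

(b) With $\Lambda=\mathcal L(X)+H(M)+n/k$, we have
$$\delta\,\mathbb E\|Y-Y^\circ\|^2\le200\,\Lambda/j_0 .$$

*Proof.* For $j_0\le j\le\bar j$, the *level-$j$ segments* are the consecutive groups of $k_j=2^{-j}k$ input symbols. Consider such a segment, with repeated version $z\in\mathbb R^K$. Call it *heavy* if
$$\|z\|^2\ge\gamma_j:=\frac1{\delta j^2},$$
and *light* otherwise. Call it *typical* if $|K-\mu k_j|\le\mu k_j/2$.

By the fourth-moment assumption, a segment is atypical with probability $O(k_j^{-2})$. Since $k_j^3\ge k^{1.02}$, the expected number of atypical segments at each level is at most $n/k$.

Put $w_j=\lfloor\sigma\sqrt{k_j}\rfloor$, $q_j=\lfloor\sqrt{\gamma_j}/4\rfloor$, and $L_j=q_jw_j$. Uniformly in $j$, for large $k$,
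$$\frac{2^{-j/2}}{8j}\,\mu k\delta^2\le L_j=o(k_j).$$
For a typical segment, divide its $K$ output positions into pieces with lengths in $[L_j,2L_j)$. Let $\Pi$ average over each piece. Its rank satisfies $m\le12j\,2^{-j/2}\delta^{-2}$. For an atypical segment, put $\Pi=0$.

On a piece of length $\ell$, the squared deviation from the mean is $\ell^{-1}\sum_{t<t'}(z_t-z_{t'})^2$. Every lag up to $2L_j$ is a sum of at most $2q_j$ lags of size at most $w_j$. For a typical segment, the triangle inequality therefore gives
$$\|z-\Pi z\|^2\le\frac1{L_j}\cdot2L_j\cdot(2q_j)^2\,r_{w_j}(z)\le\frac{\gamma_j}2\,r_{w_j}(z).\tag{3}$$

*Counting heavy segments.* Apply Lemma 4 to each segment, with $t=j$ and $\theta=8j^3\delta$. For large $k$, we have $\theta\le1/4$. Since $j\ge110$, we also have
$$2m\theta^2\le1536\,j^7\,2^{-j/2}\le j.$$
By (3), a typical heavy segment with $r_{w_j}(z)\le1$ satisfies
$$\theta\|\Pi z\|^2-2m\theta^2-j\ge4j-2j\ge1.$$
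By Lemma 1(b), the expected number of these segments is at most
$$\mathcal L(X)+2^je^{-j}n/k\le\mathcal L(X)+n/k.$$
Lemma 3 bounds the expected number with $r_{w_j}(z)>1$. Including the atypical segments, the expected number of heavy segments at each level is at most $81\Lambda$.

*The last level.* At level $j=\bar j$, we need a bound on the energy itself. Use Lemma 4 with the identity projection and the same $\theta$ and $t$. Every heavy segment satisfies
$$\frac\theta2\|z\|^2\le\big(\theta\|z\|^2-2K\theta^2-j\big)_++\big(2K\theta^2-j\big)_+ .$$
Since $k_j\le k^{0.36}$ and $\delta^2=O(k^{-0.4})$, we have $4\mu k_j\theta^2\le1$ for large $k$. The last term thus has mean at most
$$2\theta^2\,\mathbb E(K-2\mu k_j)_+=O(k_j^{-2}).$$
The expected total energy of heavy segments at this level is consequently at most
$$\frac2\theta\Big(\mathcal L(X)+\frac{2n}k\Big)\le\frac{\Lambda}{\delta j_0}.$$

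*Combining the levels.* Starting from the heavy level-$j_0$ segments, bisect until a light segment or level $\bar j$ is reached. Every light segment obtained in this way has a heavy parent. The expected energy of all heavy level-$j_0$ segments is therefore at most
$$\sum_{j>j_0}2\cdot81\Lambda\,\gamma_j+\frac\Lambda{\delta j_0}\le\frac{163\,\Lambda}{\delta j_0}.$$

Define $Y^\circ=\Pi z$ on light level-$j_0$ segments and $Y^\circ=0$ on heavy ones. Property (a) is immediate. By (3), a typical light segment contributes at most $\gamma_{j_0}\min\{1,r_{w_{j_0}}(z)\}$ to $\|Y-Y^\circ\|^2$. An atypical light segment contributes at most $\gamma_{j_0}$. By Lemma 3, the expected sum of these contributions is at most $81\Lambda\gamma_{j_0}$. This proves (b). ∎

### C. Linearization of the Channel

We represent an input $x$ and its repeated version $Y$ by the step functions
$$f(s)=\sqrt{\mu k}\,x_{\lceil ks\rceil},\qquad y(s)=\sqrt{\mu k}\,Y_{\lceil\mu ks\rceil},$$
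extended by zero. Then $\|f\|^2=\mu\|x\|^2$ and $\|y\|^2=\|Y\|^2$. Given $M$, observing $U$ is equivalent to observing $y+\dot W$, where $\dot W$ is unit white noise.

Define the clock error $\tau$ by linear interpolation of
$$\tau(i/k)=\frac{N_1+\dots+N_i-i\mu}{\mu k}.$$
At the grid points, $\tau$ has the covariance of $\delta^{5/2}B$. Put $\tau^*=\max|\tau|+1/k$ and $\varphi(s)=s+\tau(s)$. The function $\varphi$ is nondecreasing, and $y\circ\varphi=f$ wherever $\varphi'>0$. Hence, for a test function $g$,
$$\langle y,g\rangle=\int f\,(g\circ\varphi)\,d\varphi=\langle f,g\rangle+\int fg\,d\tau+\int f\,(g\circ\varphi-g)\,d\varphi .\tag{4}$$

Fix $T,\Omega,h$. Implied constants below may depend on these parameters and on $Q$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability.

On each time interval $[ih,(i+1)h)$, we use either the orthonormal cosine basis or the orthonormal sine basis, with frequencies $\pi q/h$. We assign to index $q$ the rescaled frequency $\omega_q=\pi q\delta^2/h$ and keep only the indices with $\omega_q<\Omega$. The resulting spans are the *cosine space* and the *sine space*.

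Let $\Pi_c$ project onto the basis functions belonging to the time-frequency cell $c$, and let $\Pi=\sum_c\Pi_c$. The rank of $\Pi_c$ is $h^2/(\pi\delta^2)+O(1)$.

In either space, the squares of the basis functions sum to $O(\delta^{-2})$ at every point. Thus, on each time interval, every $g$ in the space satisfies
$$\sup g^2=O(\delta^{-2})\int g^2,\qquad\int g'^2\le\Omega^2\delta^{-4}\int g^2.\tag{5}$$
A function in the sine space is continuous, and its derivative lies in the cosine space.

Let $\operatorname{osc}_tg(s)$ be the oscillation of $g$ on $[s-t,s+t]$. It is at most the integral of $|g'|$ over that interval plus the sizes of at most $1+2t/h$ jumps. By (5),
$$\|\operatorname{osc}_tg\|^2=O(t\delta^{-2}+t^2\delta^{-4})\,\|g\|^2.\tag{6}$$
The constant in (6) does not depend on the number of time intervals.

Finally, define the input cell energies and their estimates at the receiver by
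$$a_c(f)=\delta\|\Pi_cf\|^2,\qquad \hat a_c=\delta\big(\|\Pi_c(y+\dot W)\|^2-\operatorname{rank}\Pi_c\big).$$

**Lemma 6.** Let $k\to\infty$, and let the inputs $f$ have duration $T$ and satisfy $\delta\|f\|^2=O_{\mathbb P}(1)$.

(a) For either basis, $\sqrt\delta\,\|\Pi y-\Pi f\|=o_{\mathbb P}(1)$. Moreover,
$$\hat a=a(f)+\varsigma G_k+o_{\mathbb P}(1),$$
where $G_k$ depends only on $\dot W$ and converges in law to $G$.

(b) If $f$ is deterministic and $g$ is a unit vector in the sine space, then
$$\langle y,g\rangle=\langle f,g\rangle+\int fg'\,\tau\,ds+o_{\mathbb P}(1).$$

*Proof.* We have $\|y\|=O_{\mathbb P}(\delta^{-1/2})$ and $\tau^*=O_{\mathbb P}(\delta^{5/2})$. Given $f$, independence of the increments of $\tau$ gives
$$\mathbb E\Big(\int fg\,d\tau\Big)^2\le\delta^5\int f^2g^2.\tag{7}$$
Summed over the basis, the right-hand side is $O(\delta^3)\|f\|^2$.

By Cauchy–Schwarz and a change of variables, the last term of (4) has modulus at most $\|y\|\,\|\operatorname{osc}_{\tau^*}g\|$. By (6), this is $O_{\mathbb P}(\delta^{-1/4})$, simultaneously for all unit vectors $g$ in the space. This proves the first assertion of (a).

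For the second, expand
$$\hat a_c=\delta\|\Pi_cy\|^2+2\delta\langle\Pi_cy,\dot W\rangle+\delta\big(\|\Pi_c\dot W\|^2-\operatorname{rank}\Pi_c\big).$$
The middle term is $O_{\mathbb P}(\sqrt\delta)$. The last terms are independent across cells and are asymptotically Gaussian with variance $2h^2/\pi$.

For (b), the middle term of (4) is $O_{\mathbb P}(\delta)$, by (5) and (7). Replacing $g\circ\varphi-g$ by $g'\tau$ in the last term causes an error of at most
$$\|y\|\,\tau^*\|\operatorname{osc}_{\tau^*}g'\|=O_{\mathbb P}(\delta^{1/4}).$$

It remains to show that $\int fg'\tau\,d\tau=o_{\mathbb P}(1)$. Replace $\tau$ in the integrand by its value at the preceding grid point. The result is a martingale sum with variance at most $T\delta^{10}\int f^2g'^2=O(\delta^3)$. The replacement error has mean modulus at most $\delta^5\int|fg'|=O(\delta^{5/2})$. ∎

We also need a functional that controls timing information. For a random element $\xi$ of a Hilbert space, with finite second moment, put
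$$F(\xi)=\tfrac12\ln\det\big(I+\mathbb E[\xi\otimes\xi]\big)\le\tfrac12\mathbb E\|\xi\|^2.$$
The information between $\xi$ and its observation in unit white noise is at most $F(\xi)$. If $\xi$ is centered Gaussian, equality holds and $F(\xi)=-\ln\mathbb Ee^{-\|\xi\|^2/2}$. In particular, $\Psi(J)=F(\sqrt JB)$.

The map $A\mapsto\ln\det(I+A)$ is monotone, concave, and subadditive on positive trace-class operators. It follows that $F(\xi+\xi')\le(1+t)F(\xi)+(1+1/t)F(\xi')$ for all $t>0$. Optimizing over $t$ gives
$$\sqrt{F(\xi+\xi')}\le\sqrt{F(\xi)}+\sqrt{F(\xi')}.\tag{8}$$

### D. Proof of Theorem 1: Achievability

Fix a design with $\rho>0$ and finite costs. Implied constants may now depend on it. Concatenate $R=\lceil\ln^2k\rceil$ independent copies of the design.

Given these copies, draw $\tilde f$ in the sine space of $[0,RT]$, with independent centered Gaussian coefficients. The coefficient with index $q$ on the time interval containing $s$ has variance $\delta\,\Theta(s,\omega_q)$. Transmit the step function $f$ obtained by averaging $\tilde f$ over intervals of length $1/k$.

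By (5), $\|f-\tilde f\|=O(\delta^3)\|\tilde f\|$. The blocklength is $n=RTk$, and the mean power is $(\rho+o(1))P_k$.

*The divergence term.* By convexity, conditioning on all repetition counts $N$ can only increase $\mathcal L_1$. The $R$ copies then have independent outputs. For one copy, the conditional divergence equals
$$\mathbb E\,D(P_{U|N,\Theta}\,\|\,P_{Z|N})-I(\Theta;U\mid N).\tag{9}$$

Let $(r_{ii'})$ be the covariance of the input symbols of this copy, given $\Theta$. Since $t-\ln(1+t)\le t^2/2$, the first term of (9) is at most
$$\frac14\,\mathbb E\sum_{i,i'}N_iN_{i'}r_{ii'}^2=\frac14\,\mathbb E\Big[\mu^2\sum_{i,i'}r_{ii'}^2+\sigma^2\sum_ir_{ii}^2\Big].$$
Here $\mu^2\sum r_{ii'}^2$ is the squared Hilbert–Schmidt norm of the covariance of $f$. Since averaging is a projection, it is at most the corresponding quantity for $\tilde f$. Also, $r_{ii}=O(\delta^4)\max\Theta$. The first term of (9) is therefore at most
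$$\frac1{4\pi}\,\mathbb E\iint\Theta^2+o(1)=\frac{\mathbb E\|a\|^2}{2\varsigma^2}+o(1).$$

For the sine basis, the law of large numbers gives $a(f)\to a$ in probability. Lemma 6(a) then shows that $(a,\hat a)$ converges in law to $(a,a+\varsigma G)$. Since $\Theta$ is independent of $N$, data processing and lower semicontinuity give
$$I(\Theta;U\mid N)\ge I(a;\hat a)\ge I(a;a+\varsigma G)-o(1).$$
Finally, $\mathcal D=\mathbb E\|a\|^2/(2\varsigma^2)-I(a;a+\varsigma G)$. Hence,
$$\mathcal L_1\le R\,(\mathcal D+o(1)).\tag{10}$$

*The timing term.* Extend $\tau$ as a constant beyond $RT$, and put
$$\eta=\frac1k+\sup_{|s-s'|\le\tau^*}|\tau(s)-\tau(s')|.$$
Doob's inequality and the fourth-moment assumption give $\mathbb E\tau^{*4}=O(R^2\delta^{10})$.

We claim that $\mathbb E\eta^2=O(R^2\delta^6)$. On an interval of length $2\delta^2$, the oscillation of $\tau$ has fourth moment $O(\delta^{14})$. Covering the time axis by $O(R\delta^{-2})$ overlapping such intervals bounds the contribution of $\{\tau^*\le\delta^2\}$ by $O(\sqrt R\,\delta^6)$. The complementary event contributes at most $4\delta^{-4}\mathbb E\tau^{*4}$. This proves the claim.

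By the mean value theorem, each value $y(s)$ equals $\tilde f(s')$ for some $s'$ with $|s-s'|\le\tau^*$ and $|s-s'-\tau(s)|\le\eta$. Thus,
$$|y-\tilde f+\tilde f'\tau|\le\tau^*\operatorname{osc}_{\tau^*}\tilde f'+\eta\,|\tilde f'|.$$
The signal is independent of the clock, and $\mathbb E\|\tilde f'\|^2=O(R\delta^{-5})$. Therefore, (6) yields
$$\mathbb E\|y-\tilde f+\tilde f'\tau\|^2=O(R^3\delta^{1/2})=o(1).\tag{11}$$

For fixed $\tilde f$, the timing information is at most $F(y-\tilde f)$, since conditioning on $M$ can only reduce it. The covariance of $\tau$ is dominated by that of $\delta^{5/2}B$, so
$$F(\tilde f'\tau)\le\Psi(\delta^5\tilde f'^2).$$
Since $\Psi$ is concave, the mean of the right-hand side is at most $\mathbb E\Psi(J_k)$, where
$$J_k(s)=\delta^5\,\mathbb E[\tilde f'(s)^2\mid\Theta]=\frac{\delta^2}h\sum_q\omega_q^2\,\Theta(s,\omega_q)\Big(1+\cos\frac{2\pi qs}h\Big).$$

The nonoscillating part is a Riemann sum for $J^{[R]}$. The cosine terms are orthogonal on each time interval. Hence, $\mathbb E\int|J_k-J^{[R]}|=O(R\delta)$, and
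$$\mathbb E\big\|\big(\sqrt{J_k}-\sqrt{J^{[R]}}\big)B\big\|^2=O(R^2\delta)=o(1).$$
Combining this with (8), (11), and Minkowski's inequality gives
$$\mathcal L_2\le\Big(\sqrt{\mathbb E\Psi(J^{[R]})}+o(1)\Big)^2\le R\,(\mathcal T+o(1)).\tag{12}$$

Given $P\to0$ and $\varepsilon>0$, choose $k$ so that $\rho P_k/P\to1+\varepsilon$. Since $H(M)=o(R)$, Lemma 1(c), (2), (10), and (12) imply
$$\limsup_{P\to0}\frac{\Delta(Q,P)}{v^{1/4}P^{5/4}}\le(1+\varepsilon)^{5/4}\,\frac{\mathcal D+\mathcal T}{T\rho^{5/4}}.$$
The upper limit is therefore at most $\kappa$. This is finite, as a constant design shows. ∎

### E. Proof of Theorem 1: Converse

Take a sequence $P\to0$ along which $\Delta/(v^{1/4}P^{5/4})$ tends to its lower limit $\kappa'$. We extract a design whose normalized cost is arbitrarily close to $\kappa'$ or smaller.

Fix $0<\varepsilon<1/4$. Choose integers $j_0\ge110$ and $\Omega$ such that
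$$200(\kappa'+3)/j_0\le\varepsilon^2,\qquad\Omega\ge4/(\varepsilon^2c_0),$$
with $c_0$ as in Lemma 5. Then fix any $T$ and $h$. We use the cosine basis.

*Step 1: Reduction to one block.* Choose $k$ with $P_k/P\to1$. By Fano's inequality and (2), there are a multiple $n$ of $Tk$, with $H(M)\le n/k$, and an input satisfying
$$\mathbb E\|X\|^2\le nP,\qquad\frac{n\mu P}2-I(X;U)\le\frac nk\,(\kappa'+o(1)).\tag{13}$$
Thus, $0\le\mathcal L(X)\le(n/k)(\kappa'+o(1))$ and $\delta\mu\,\mathbb E\|X\|^2=(n/k)(1+o(1))$.

Apply Lemma 5 to $X$, and then select one of its blocks of $Tk$ symbols uniformly at random. From now on, $f$, $y$, $y^\circ$, $M$, $\mathcal L_1$, and $\mathcal L_2$ refer to this block. Lemmas 1(b) and 5 give
$$\mathcal L_1+\mathcal L_2\le T\kappa'+o(1),\qquad\delta\,\mathbb E\|f\|^2\to T,\tag{14}$$
$$\delta\|y^\circ\|^2\le2^{j_0}T,\qquad\delta\,\mathbb E\|y-y^\circ\|^2\le\varepsilon^2T.\tag{15}$$

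For a deterministic block input $f$, let $\iota(f)=I(Y;U\mid M)$, so that $\mathcal L_2=\mathbb E\,\iota(f)$. By (14), the triples $(a(f),\delta\|f\|^2,\iota(f))$ are tight. Pass to a subsequence along which they converge in law to a triple $(a,\mathcal E,\iota)$.

By Lemma 6(a), $\hat a$ converges in law to $a+\varsigma G$. Under pure noise, it converges to $\varsigma G$. Data processing, lower semicontinuity, and Fatou's lemma yield
$$\mathcal D+\mathbb E\iota\le T\kappa',\qquad\rho T\le\mathbb E\,\mathcal E\le T.\tag{16}$$
Finite divergence from a Gaussian law implies finite second moments. Thus, $a$ defines a design.

*Step 2: The design retains almost all the energy.* The nonzero steps of $y^\circ$ have length at least $c_0\delta^2$. Hence, for $0\le t\le t_0:=\varepsilon^2c_0\delta^2/4$,
$$\|y^\circ(\cdot+t)-y^\circ\|^2\le\frac{4t}{c_0\delta^2}\|y^\circ\|^2\le\varepsilon^2\|y^\circ\|^2.$$
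Let $g$ be the moving average of $y^\circ$ over a window of length $t_0$. Then $\|g-y^\circ\|\le\varepsilon\|y^\circ\|$ and $\|g'\|\le\varepsilon\|y^\circ\|/t_0$. Parseval's identity gives
$$\|g\mathbf 1_{[0,T]}-\Pi g\|\le\frac{\delta^2}\Omega\|g'\|\le\varepsilon\|y^\circ\|.$$

The fraction of the energy of $y^\circ$ beyond time $T$ is at most $\tau^*/(c_0\delta^2)=o_{\mathbb P}(1)$. Consequently,
$$\|\Pi y\|\ge(1-2\varepsilon-o_{\mathbb P}(1))\,\|y^\circ\|-\|y-y^\circ\|.$$
By (15), this inequality remains true when the left-hand side is truncated at $\sqrt{2^{j_0}T/\delta}$. Take root mean squares and use (14), (15), and Lemma 6(a). We obtain
$$\sqrt\rho\ge(1-2\varepsilon)(1-\varepsilon)-\varepsilon\ge1-4\varepsilon.\tag{17}$$

*Step 3: The timing information.* Let $B^0$ be a Brownian bridge on $[0,T]$. We claim that every point $(a,\mathcal E,\iota)$ in the support of the limit law satisfies
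$$\sqrt{F(\sqrt JB^0)}\le\sqrt\iota+\sqrt{(h\Omega^2+h^2T)\,\mathcal E}.\tag{18}$$

Such a point is a limit of the triples of deterministic inputs $f$. On the $i$th time interval, let $f_q$ be the cosine coefficients of $f$, and let $\mathcal E_i=\delta\int f^2$. Let $g_i$ be the unit vector in the sine space of that interval whose coefficients are proportional to $\omega_qf_q$. If these all vanish, take any unit vector in that space.

Consider the signed measure $d\nu_i=\delta^{5/2}fg_i'\,ds$. Its total mass is
$$m_i=\Big(\delta\sum_q\omega_q^2f_q^2\Big)^{1/2}.$$
By (5), its total variation is at most $\Omega\sqrt{\mathcal E_i}$. Pass to a subsequence along which all $\mathcal E_i$ and $m_i$ converge and all $\nu_i$ converge weakly. We keep the same notation for the limits.

Reveal the multiset of the repetition counts in the block. This determines $M$ and can only decrease $\iota(f)$. Given the multiset, the counts appear in uniformly random order.

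We use the following invariance principle [16, Sec. 24]. Suppose that an array has sum zero, sum of squares tending to one, and maximum modulus tending to zero. Then the partial sums of a uniformly random permutation converge to a Brownian bridge. The centered and normalized counts meet these conditions in probability. Therefore, the conditional law of
$$\delta^{-5/2}\big(\tau(s)-s\,\tau(T)/T\big)$$
converges in probability to the law of $B^0$.

The $g_i$ are orthonormal. By Lemma 6(b), after subtracting known terms, the statistics $\langle y+\dot W,g_i\rangle$ converge conditionally to $\int B^0d\nu_i$ plus independent standard Gaussian noise. Data processing and lower semicontinuity give $\iota\ge F(\xi)$, where $\xi\in L^2[0,T]$ equals $h^{-1/2}\int B^0d\nu_i$ on the $i$th interval.

On that interval, $J$ is constant and $|m_i-\sqrt{hJ}|\le h\sqrt{\mathcal E_i}$, because frequencies in one cell differ by at most $h$. Moreover,
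$$\xi(s)-\sqrt JB^0_s=h^{-1/2}\int(B^0_t-B^0_s)\,d\nu_i(t)+h^{-1/2}\big(m_i-\sqrt{hJ}\big)B^0_s .$$
Over $[0,T]$, the two terms have mean squared norms at most $h\Omega^2\mathcal E$ and $h^2T\mathcal E$. Now (8) proves (18).

*Step 4: Joining the bridges.* On $[0,RT]$, write $B$ as its linear interpolation $\bar B$ at the times $T,2T,\dots,RT$, plus independent bridges.

Let $\Gamma$ be the covariance matrix of $(B_T,\dots,B_{RT})$. Its determinant is $T^R$, and the diagonal entries of $\Gamma^{-1}$ are at most $2/T$. Let $A$ be the Gram matrix of the interpolating hat functions, with weight $J^{[R]}$. Hadamard's inequality gives
$$F\big(\sqrt{J^{[R]}}\,\bar B\big)=\tfrac12\ln\big(\det\Gamma\,\det(\Gamma^{-1}+A)\big)\le\tfrac12\sum_{i=1}^R\ln(2+TA_{ii}).$$
Since $\mathbb EA_{ii}\le2\Omega^2T$, subadditivity and Jensen's inequality imply
$$\mathcal T\le\mathbb E\,F(\sqrt JB^0)+\tfrac12\ln(2+2T^2\Omega^2).\tag{19}$$

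Combining (16)–(19) with Minkowski's inequality, we conclude that
$$(1-4\varepsilon)^{5/2}\,\frac{\mathcal D+\mathcal T}{T\rho^{5/4}}\le\Big(\sqrt{\kappa'}+\sqrt{h\Omega^2+h^2T}\Big)^2+\frac{\ln(2+2T^2\Omega^2)}{2T}.\tag{20}$$
The fraction on the left is at least $\kappa$, and $\Omega$ does not depend on $T$ or $h$. Let $h\to0$, then $T\to\infty$, and then $\varepsilon\to0$. This gives $\kappa\le\kappa'$. ∎

### F. Proofs for the Constant and for Gaussian Inputs

*Proof of Theorem 2.* We begin with the lower bound. Concatenate $R$ independent copies of a design, with cell energies $a$. Let $\mathbf B$ be a planar Brownian motion, and fix $\ell>0$. Define
$$\beta(s,\omega)=\big(\ell-\tfrac12\omega^2|\mathbf B_s|^2\big)_+,\qquad\phi(z)=\ln\mathbb E_{\mathbf B}\exp\sum_c\beta_cz_c,$$
where $\beta_c$ is the average of $\beta$ over cell $c$.

The function $\phi$ is convex. Since the two coordinates of $\mathbf B$ are independent,
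$$\mathbb E\,\phi(a+\varsigma G)\ge\mathbb E\,\phi(a)\ge\ell RT\rho-2\,\mathbb E\,\Psi(J^{[R]}).\tag{21}$$
On the other hand, Jensen's inequality on each cell gives
$$\mathbb Ee^{\phi(\varsigma G)}=\mathbb E\exp\Big(\frac{h^2}\pi\sum_c\beta_c^2\Big)\le\mathbb E\exp\int_0^{RT}V(\mathbf B_s)\,ds,\tag{22}$$
where
$$V(b)=\frac1\pi\int_0^\Omega\big(\ell-\tfrac12\omega^2|b|^2\big)_+^2\,d\omega\le\frac\zeta{|b|},\qquad\zeta=\frac{8\sqrt2}{15\pi}\,\ell^{5/2}.$$

The ground state $\psi(b)=e^{-2\zeta|b|}$ of the planar Coulomb potential satisfies
$$\tfrac12\nabla^2\psi+\frac\zeta{|b|}\psi=2\zeta^2\psi\qquad(b\ne0).$$
The function $V$ is bounded, and $\psi\ge e^{-1}$ wherever $V>2\zeta^2$. Thus, for every $\varepsilon>0$ and sufficiently small $\eta>0$,
$$\big(\tfrac12\nabla^2+V\big)(\psi+\eta)\le(2\zeta^2+\varepsilon)(\psi+\eta)\qquad(b\ne0).$$

Planar Brownian motion avoids the origin at positive times. By Itô's formula,
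$$(\psi(\mathbf B_t)+\eta)\exp\Big(\int_0^tV(\mathbf B_s)\,ds-(2\zeta^2+\varepsilon)t\Big)$$
is therefore a supermartingale for $t\ge1$. It follows that the logarithm of (22) is at most $2\zeta^2RT+o(R)$.

The Donsker–Varadhan inequality, (21), and (22) now give
$$\frac{\mathcal D+2\mathcal T}T\ge\max_{\ell>0}\Big(\ell\rho-\frac{256}{225\pi^2}\,\ell^5\Big)=\kappa_G\,\rho^{5/4}.$$
Since $\mathcal D\ge0$, we obtain $\kappa\ge\kappa_G/2$.

For the strict upper bound, let
$$S(\omega)=\frac{3\pi}{2b}\Big(1-\frac{\omega^2}{b^2}\Big)_+,\qquad b^2=\frac{3\pi}{\sqrt5},$$
and let $S_h$ be its average over frequency intervals of length $h$. Put
$$D_h=\frac1{4\pi}\int_0^\infty S_h^2,\qquad p_h=\Big(\frac1\pi\int_0^\infty\omega^2S_h\Big)^{1/2}.$$
As $h\to0$,
$$D_h+\frac{p_h}2\to\frac{3\pi}{10b}+\frac b{2\sqrt5}=\kappa_G.$$

Take $T=1$, $\Omega=3$, and $\Theta=(1+\theta\chi)S_h$, where $\chi$ is a uniform sign and $0<\theta\le1/2$. Then $\rho=1$. Separate the mean of $a$, and bound the remaining divergence by the Rényi divergence of order two. This gives
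$$\mathcal D\le D_h+\ln\cosh(2\theta^2D_h)\le D_h+2\theta^4D_h^2.\tag{23}$$

To evaluate $\mathcal T$, we use the Cameron–Martin formula [17]. On $[0,t]$, it states that $\Psi(J)=\frac12\ln u'(t)$, where $u''=Ju$, $u(0)=0$, and $u'(0)=1$.

For $J=J^{[R]}$, the function $p=u'/u$ solves $p'=J-p^2$. By comparison, it stays between two positive constants on $[1,R]$. Hence,
$$\Psi(J)=\frac12\int_1^Rp+O(1),\qquad\mathbb E\int_1^Rp^2=Rp_h^2+O(1).$$
The identity $2p_hp=p^2+p_h^2-(p-p_h)^2$ then yields
$$\mathbb E\,\Psi(J)=\frac{Rp_h}2-\frac1{4p_h}\,\mathbb E\int_1^R(p-p_h)^2+O(1).$$

On each unit interval, $J-p_h^2=\pm\theta p_h^2$. Shift the interval to $[0,1]$, multiply the equation for $p$ by $\sin\pi s$, and integrate by parts. We get
$$\pm\frac{2\theta p_h^2}\pi=\int_0^1(p^2-p_h^2)\sin\pi s\,ds-\pi\int_0^1(p-p_h)\cos\pi s\,ds.$$
Since $p$ is bounded, $\int_0^1(p-p_h)^2$ is at least a positive constant times $\theta^2$.

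Thus, $\mathcal T\le p_h/2-c\theta^2$, where $c>0$ is independent of $\theta$ and of small $h$. Combining this with (23) and letting $h\to0$ gives
$$\kappa\le\kappa_G-c\theta^2+O(\theta^4).$$
The right-hand side is smaller than $\kappa_G$ for small $\theta$. ∎

*Proof of Theorem 3.* The limit $I_P$ exists by subadditivity. Suppose that the ratio in the theorem has a finite limit $\kappa'$ along a sequence $P\to0$. The Gaussian inputs then satisfy (13), so the argument of Section IV-E applies to them. We show that the design it produces is deterministic and independent of time.

By stationarity, the selected block $f$ is centered Gaussian. Let $\Sigma$ be the covariance of $\Pi f$. We claim that $\delta\|\Sigma\|_{\rm op}\to0$.

Otherwise, along a subsequence, there are unit vectors $g$ in the cosine space for which $\sqrt\delta\langle f,g\rangle$ has variance bounded below. Lemma 6(a) then gives $|\langle y,g\rangle|\to\infty$ in probability. This forces $\mathcal L_1\to\infty$, contradicting (14).

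It follows that
$$\operatorname{Var}a_c(f)\le2\delta^2\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma\to0.$$
Stationarity now shows that the limiting design has the form $\Theta(s,\omega)=2\pi\rho K(\omega)$, where $K$ is an even probability density on $\mathbb R$. For a constant $J$ on $[0,t]$, we have $\Psi(J)=\frac12\ln\cosh(t\sqrt J)$. Hence,
$$\frac{\mathcal D+\mathcal T}T=\frac\pi2\,\rho^2\int K^2+\frac12\Big(\rho\int\omega^2K\Big)^{1/2}.$$

The Hodges–Lehmann inequality [18] states that every probability density satisfies
$$\Big(\int K^2\Big)\Big(\int\omega^2K\Big)^{1/2}\ge\frac3{5\sqrt5}.$$
The arithmetic–geometric mean inequality therefore gives $\mathcal D+\mathcal T\ge\kappa_GT\rho^{5/4}$. Substituting this into (20) and taking the same limits proves $\kappa'\ge\kappa_G$. ∎

## V. Proofs of the Deletion Channel Results

*Proof of Lemma 2.* Put $\alpha=\mathbb EA$. Let $X$ be uniform on a reliable length-$n$ code for $Q'$, with rate $r<C(Q',P)$. Repeat its symbols according to independent copies of $A$, and append zeros up to length $n'=\lceil(1+\varepsilon)\alpha n\rceil$. If the expanded word is too long, use the zero word instead. This event has vanishing probability.

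The resulting input $X'$ satisfies $\mathbb E\|X'\|^2\le\alpha nP\le n'P$. Send it through the Gaussian $Q$-repetition channel, with output $U'$.

Suppose that the receiver is told how many output symbols come from the appended zeros. It can remove them and apply the decoder for $Q'$, with vanishing error probability. This side information has entropy $O(\ln n)$. Fano's inequality and data processing thus give $I(X';U')\ge nr-o(n)$.

By Lemma 1(c), $C(Q,P)\ge r/((1+\varepsilon)\alpha)$. Let $\varepsilon\to0$ and $r\to C(Q',P)$. Since $Q'$ has mean $\alpha\mu$, the lemma follows. ∎

*Proof of Corollary 2.* For $d\le d'<1$, apply Lemma 2 with $A\sim\operatorname{Ber}((1-d')/(1-d))$. Then apply it to $\operatorname{Del}(d')$ with $A\sim\operatorname{Pois}(1/(1-d'))$. We obtain
$$\Delta(\operatorname{Del}(d),P)\le\Delta(\operatorname{Del}(d'),P)\le\Delta(\operatorname{Pois}(1),P).$$

Extend the function $d\mapsto P^{-5/4}\Delta(\operatorname{Del}(d),P)$ to $d=1$ by the Poisson value. It is nondecreasing on $[0,1]$. By Theorem 1, it converges to $\kappa d^{1/4}$ for each $d>0$. The same holds at $d=0$, where $\Delta=O(P^2)$.

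Monotone functions that converge pointwise to a continuous function on a compact interval converge uniformly. This proves the corollary. ∎

## VI. Conclusions

We determined the second-order term of the low-SNR capacity of Gaussian repetition channels under an average power constraint, for repetition distributions with positive variance, a finite fourth moment, and span one. The loss per received symbol is asymptotic to $\kappa(\sigma^2/\mu)^{1/4}P^{5/4}$, with one constant $\kappa$ for the whole class. Synchronization errors therefore reduce the wideband slope to zero, even when arbitrarily large peaks are allowed.

We also showed that zero-mean stationary Gaussian inputs are strictly suboptimal at second order. For deletion channels, composition makes the expansion uniform up to the high-deletion limit.

The exact value of $\kappa$ in $[\kappa_G/2,\kappa_G)$ remains open. So does the second-order term for repetition distributions with heavier tails or larger span.

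## References

[1] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Peredachi Inf.*, vol. 3, no. 4, 1967.

[2] R. G. Gallager, "Sequential decoding for binary channels with noise and synchronization errors," MIT Lincoln Laboratory, Tech. Rep. 25G-2, 1961.

[3] S. Diggavi and M. Grossglauser, "On information transmission over a finite buffer channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[4] D. Fertonani, T. M. Duman, and M. F. Erden, "Bounds on the capacity of channels with insertions, deletions and substitutions," *IEEE Trans. Commun.*, vol. 59, no. 1, 2011.

[5] M. Rahmati and T. M. Duman, "Achievable rates for noisy channels with synchronization errors," arXiv:1203.6396.

[6] M. Kazemi and T. M. Duman, "Characterization of deletion/substitution channel capacity for small deletion and substitution probabilities," arXiv:2503.02545.

[7] Ö. Soysal, "A new upper bound on the binary deletion channel capacity," arXiv:2609.13351.

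[8] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412.

[9] A. Aghajan and T. M. Duman, "Lower bounds on deletion channel capacity in the high-deletion regime via channel composition," arXiv:2611.36585.

[10] M. Mitzenmacher and E. Drinea, "A simple lower bound for the capacity of the deletion channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[11] Y.-C. Huang, U. Niesen, and P. Gupta, "Energy-efficient communication in the presence of synchronization errors," arXiv:1301.6589.

[12] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[13] D. Fertonani and T. M. Duman, "Novel bounds on the capacity of the binary deletion channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

[14] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, vol. 15, no. 3, 1969.

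[15] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.

[16] P. Billingsley, *Convergence of Probability Measures*, 1st ed. Wiley, 1968.

[17] R. H. Cameron and W. T. Martin, "Evaluation of various Wiener integrals by use of certain Sturm–Liouville differential equations," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[18] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Ann. Math. Statist.*, vol. 27, no. 2, 1956.
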